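# A Short Proof of the Universality Conditions for a Multiclass Learning Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mora-Jiménez and Cid-Sueiro found necessary and sufficient conditions on the activation function of a generalized soft perceptron under which a simple error-correction rule estimates posterior probabilities. We give a short proof that uses only elementary calculus. Necessity follows by subtracting the costs of two labels and differentiating the expected cost at its minimum. Sufficiency follows from convexity along one explicit curve, which also shows that the minimum is global. The same curve yields an exact converse of the necessity theorem.**

***Index Terms*—Generalized soft perceptron (GSP), posterior probability estimation, proper loss, strict sense Bayesian (SSB) cost function, well-formed cost function.**

## I. Introduction

Whether the outputs of a trained classifier can be read as class probabilities depends on the cost that its learning rule minimizes. For a single unit with input $\mathbf x$, output $y$ and label $d\in\{0,1\}$, the update

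$$\mathbf w\leftarrow\mathbf w+\rho(d-y)\mathbf x\tag{1}$$

leads to probability estimates for every strictly increasing activation [2]. In this sense it is *universal*.

Mora-Jiménez and Cid-Sueiro [6] studied the analog of (1) for networks with several classes and several filters per class. Their main result describes the admissible activations, through necessary conditions [6, Th. 2] and sufficient ones [6, Th. 3]. The only earlier proof that we know in this generality is theirs, [6, (72)–(120)], and it has two parts.

First, for necessity, potentials are obtained from the symmetry of mixed partial derivatives. The representation theorem for SSB costs [2] is then used to derive a matrix equation for the Hessian of an entropy function, from which a sign condition and a rank condition are extracted.

Second, for sufficiency, the Hessian of the expected cost is shown to be positive semidefinite at the stationary points. This test alone does not establish a minimum, as $t\mapsto t^3$ shows.

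With one filter per class, sufficiency is a familiar consequence of convexity. It appears in the theory of matching losses [4], canonical links [7] and Fenchel–Young losses [3]. With several filters per class the cost need not be convex, even for the softmax.

This paper proves both directions for any numbers of filters. We write the potentials down as differences of costs, obtain the rank from the chain rule, and obtain the sign from the Hessian at a minimum. The representation theorem, the entropy function, the matrix equation and the integrability criterion are not needed. For sufficiency, we bend a line segment so that the expected cost becomes convex along it.

The cost (9), the identity (8) and the use of a third class come from [6], and we derive what we need of them. Replacing segments with arcs is a classical device in generalized convexity [1]. The class potentials that guide our arc play the role of the inclusive values in nested logit models [5]. No result of these works is assumed.

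Section II fixes the notation and Section III recalls SSB costs. Section IV states the universality theorems, which are proved in the Appendix. Section V applies them to well-formed costs, and Section VI concludes.

## II. Problem Statement

### A. Generalized Soft Perceptron

There are $L\ge2$ classes, class $i$ has $n_i$ filters $\mathbf w_{ij}$, and $N=\sum_i n_i$. Let $\mathcal P_n$ be the probability simplex in $\mathbb R^n$. A GSP with probabilistic activation $\mathbf g:\mathbb R^N\to\mathcal P_N$ computes

$$o_{ij}=\mathbf w_{ij}^T\mathbf x,\qquad \mathbf Y=(y_{ij})=\mathbf g(\mathbf o),\qquad \mathbf y=\mathbf U\mathbf Y,\tag{2}$$

where the $L\times N$ matrix $\mathbf U$ adds the entries of each class, so that $y_i=\sum_j y_{ij}$. The block of $\mathbf o$ belonging to class $i$ is written $\mathbf o_i$.

Let $\mathbf z_i\in\mathcal P_{n_i}$ have entries $y_{ij}/y_i$. Let $\mathbf Z_i\in\mathbb R^N$ equal $\mathbf z_i$ in block $i$ and zero elsewhere, and let $\mathbf J$ be the $L\times N$ matrix with rows $\mathbf Z_i^T$. Then

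$$\mathbf Y=\mathbf J^T\mathbf y,\qquad \mathbf J\mathbf U^T=\mathbf I.\tag{3}$$

As is implicit in [6, (78)–(80)], $\mathbf g$ and the $\mathbf z_i$ are defined and continuously differentiable on $\mathbb R^N$. We set

$$\mathbf P=\frac{\partial\mathbf y}{\partial\mathbf o},\qquad \mathbf X=\mathbf P^T\mathbf J.\tag{4}$$

Since the outputs sum to one, $\mathbf P^T\mathbf 1=\mathbf 0$. If $\mathbf g=\nabla f$ and $\mathbf F$ is the Hessian of $f$, then $\mathbf P=\mathbf U\mathbf F$. Thus (4) gives the matrices called $\mathbf P_{\mathbf F}$ and $\mathbf X$ in [6].

### B. Learning

A label $\mathbf d$ is one of the unit vectors $\mathbf u_1,\dots,\mathbf u_L$ of $\mathbb R^L$. The rule under study is

$$\mathbf w_{ij}\leftarrow\mathbf w_{ij}+\rho\,\frac{y_{ij}}{y_i}(d_i-y_i)\,\mathbf x.\tag{5}$$

Following [6], we say that it *minimizes* a cost $C(\mathbf o,\mathbf d)$ if it is the stochastic gradient rule of $C$, that is, if

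$$\nabla C(\mathbf o,\mathbf d)=\mathbf J^T(\mathbf y-\mathbf d)\tag{6}$$

for all $\mathbf o$ and $\mathbf d$. Gradients are taken with respect to $\mathbf o$ unless otherwise indicated.

## III. Fundamentals: Expected Cost and SSB Cost Functions

Put $c_k(\mathbf o)=C(\mathbf o,\mathbf u_k)$. At an input with posterior probability vector $\mathbf p$, the expected cost is $R_{\mathbf p}=\sum_k p_kc_k$. If (6) holds, averaging over the labels gives

$$\nabla R_{\mathbf p}=\mathbf J^T(\mathbf y-\mathbf p).\tag{7}$$

Now differentiate (7) at a point where $\mathbf y=\mathbf p$. The derivative of $\mathbf J$ is multiplied by zero, so the Hessian is $\mathbf J^T\mathbf P=\mathbf X^T$. As a Hessian is symmetric,

$$\nabla^2R_{\mathbf p}(\mathbf o)=\mathbf X(\mathbf o)\qquad\text{for }\mathbf p=\mathbf y(\mathbf o).\tag{8}$$

Let $\mathcal Y=\mathbf y(\mathbb R^N)$ be the set of possible outputs.

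*Definition 1) SSB Cost Function:* The cost $C$ is SSB if it has the form $C(\mathbf o,\mathbf d)=\tilde C(\mathbf y(\mathbf o),\mathbf d)$, where $\tilde C(\cdot,\mathbf d)$ is differentiable on $\mathcal Y$ and, for each $\mathbf p\in\mathcal Y$, the only minimizer of $\sum_kp_k\tilde C(\mathbf q,\mathbf u_k)$ over $\mathbf q\in\mathcal Y$ is $\mathbf q=\mathbf p$.

Such costs are also called strictly proper. Differentiability means that a first-order expansion exists at each point of $\mathcal Y$; it is assumed tacitly in [6, (85)–(87)]. We impose the definition only on $\mathcal Y$ because the rule says nothing about $\tilde C$ elsewhere. A differentiable cost that is SSB on the whole simplex, as in [6], satisfies it in particular.

## IV. Universality Conditions

*Definition 2) Conditional Separability:* The activation $\mathbf g$ is conditionally separable if each $\mathbf z_i$ is a function of $\mathbf o_i$ alone.

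We begin with the necessary conditions, [6, Th. 2].

*Theorem 1:* Let $L>2$. If rule (5) minimizes an SSB cost, then the following conditions hold on $\mathbb R^N$.

1. $\mathbf g=\nabla f$ for some real function $f$.
2. $\mathbf g$ is conditionally separable.
3. $\mathbf z_i=\nabla_{\mathbf o_i}f_i(\mathbf o_i)$ for some real functions $f_1,\dots,f_L$.
4. $\operatorname{rank}\mathbf P=L-1$.
5. $\mathbf X$ is positive semidefinite.

*Proof:* This is proved in Appendix A. ■

The next statement contains the sufficient conditions, [6, Th. 3].

*Theorem 2:* Let $L\ge2$ and assume Conditions 1, 2, 3 and 5. Then rule (5) minimizes the cost

$$C(\mathbf o,\mathbf d)=f(\mathbf o)-\sum_{k=1}^L d_kf_k(\mathbf o_k).\tag{9}$$

This cost leads to posterior probability estimates: for every $\mathbf p\in\mathcal P_L$ and $\mathbf o\in\mathbb R^N$,

$$\mathbf o\text{ is a global minimizer of }R_{\mathbf p}\iff\nabla R_{\mathbf p}(\mathbf o)=\mathbf 0\iff\mathbf y(\mathbf o)=\mathbf p.$$

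*Proof:* This is proved in Appendix B. ■

Theorems 1 and 2 together are the main result of [6]. As noted there, they are not exact converses, because (9) may fail to be a function of $\mathbf y$ and $\mathbf d$. It may even fail to be a function of $\mathbf Y$ and $\mathbf d$, contrary to a side remark in [6]. Indeed, the constant activation $y_{ij}=1/N$ satisfies Conditions 1, 2, 3 and 5, and its cost is a nonconstant linear function of $\mathbf o$. The rank condition removes this discrepancy.

*Theorem 3:* Let $L\ge 2$. Under Conditions 1–5, the cost (9) is SSB. Hence, for $L>2$, rule (5) minimizes an SSB cost if and only if Conditions 1–5 hold.

*Proof:* This is proved in Appendix C. ■

## V. Well-Formed Cost Functions

We now recover [6, Th. 6], which concerns one filter per class. It uses the multiclass version, given in [6], of a notion due to Wittner and Denker [8]. The *margin* of a vector is its largest entry minus its second largest, counted with multiplicity.

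*Definition 3) Well-Formed Cost Function:* A cost $C$ is well-formed if it is bounded below and there is $\varepsilon>0$ with the following property. Whenever $o^*_m=\max_io^*_i$, the quantity $-\nabla C(\mathbf o,\mathbf u_m)^T\mathbf o^*$ is nonnegative for every $\mathbf o$, and it is at least $\varepsilon\operatorname{margin}(\mathbf o^*)$ if $o_m<\max_io_i$.

*Theorem 4:* Let all $n_i=1$, and suppose that $o_i>o_j$ implies $y_i>y_j$. Let $\mathbf g=\nabla f$, where $f(\mathbf o)\ge\max_io_i$ and the Hessian $\mathbf F$ is everywhere positive semidefinite of rank $L-1$. Then rule (5) minimizes a cost that is SSB and well-formed, and $\mathcal Y$ is the whole relative interior of $\mathcal P_L$.

*Proof:* Here $\mathbf U=\mathbf J=\mathbf I$ and $\mathbf P=\mathbf X=\mathbf F$, so Conditions 1–5 hold with $f_i(o_i)=o_i$. By Theorems 2 and 3, the rule minimizes the SSB cost $C=f(\mathbf o)-\mathbf d^T\mathbf o$, which is nonnegative. If $o_m^*=\max_io_i^*$, then

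$$-\nabla C(\mathbf o,\mathbf u_m)^T\mathbf o^*=\sum_{i\ne m}y_i(o_m^*-o_i^*)\ge(1-y_m)\operatorname{margin}(\mathbf o^*)\ge0.\tag{10}$$

If some $o_j>o_m$, then $y_j>y_m$ and so $y_m<1/2$. Thus $C$ is well-formed with $\varepsilon=1/2$.

For $\mathbf p$ with positive entries, $R_{\mathbf p}$ is constant in the direction $\mathbf 1$ by (7), and

$$R_{\mathbf p}(\mathbf o)\ge\max_io_i-\mathbf p^T\mathbf o\ge(\min_ip_i)(\max_io_i-\min_io_i).$$

It therefore attains its minimum, and $\mathbf p\in\mathcal Y$ by Theorem 2. No boundary point lies in $\mathcal Y$, since Appendix C shows that $\mathcal Y$ is open in the hyperplane containing $\mathcal P_L$. ■

The equality in (10) is from [6, (56)], where keeping a single term of the sum gives $\varepsilon=1/L$.

## VI. Conclusion

The universality conditions follow from the gradient identity (6) by elementary calculus, with no structure theory for SSB costs. The argument also shows that every stationary point of the expected cost is a global minimum, and that the five necessary conditions are exactly equivalent to the SSB property when $L>2$. As in [6], the minima are taken over the filter outputs $\mathbf o$ at a given input. No claim is made about convergence of the stochastic iteration in weight space.

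## Appendix

### A. Proof of Theorem 1

By (3) and (6), $\nabla c_k=\mathbf Y-\mathbf Z_k$. Subtracting two of these equations gives

$$\nabla(c_l-c_k)=\mathbf Z_k-\mathbf Z_l.\tag{11}$$

*Conditions 1–3:* Fix $k$. For each $l\ne k$, (11) says that $c_l-c_k$ depends only on the blocks $\mathbf o_k$ and $\mathbf o_l$, and that its gradient in block $k$ is $\mathbf z_k$. Given $m\ne k$, we can choose $l\notin\{k,m\}$ because $L>2$. Hence $\mathbf z_k$ does not depend on $\mathbf o_m$, which is Condition 2.

Now take any $l\ne k$, and let $f_k(\mathbf o_k)$ be the value of $c_l-c_k$ when all blocks other than $\mathbf o_k$ are zero. Its gradient is $\mathbf z_k$, which is Condition 3. The function $f(\mathbf o)=c_1(\mathbf o)+f_1(\mathbf o_1)$ has gradient $(\mathbf Y-\mathbf Z_1)+\mathbf Z_1=\mathbf Y$, which is Condition 1.

*Condition 4:* Each $c_k$ is a differentiable function of $\mathbf y$, so by the chain rule $\nabla c_k$ lies in the range of $\mathbf P^T$. By (11), this range contains the $L-1$ vectors $\mathbf Z_k-\mathbf Z_L$ with $k<L$. They are independent, because the $\mathbf Z_k$ are nonzero and have disjoint supports. As $\mathbf P^T\mathbf 1=\mathbf 0$, the rank is exactly $L-1$.

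*Condition 5:* Given $\mathbf o$, take $\mathbf p=\mathbf y(\mathbf o)$. Since the cost is SSB, $R_{\mathbf p}$ has a minimum at $\mathbf o$, so its Hessian there is positive semidefinite. By (8), this Hessian is $\mathbf X(\mathbf o)$. ■

### B. Proof of Theorem 2

Let $\mathbf s(\mathbf o)=(f_1(\mathbf o_1),\dots,f_L(\mathbf o_L))^T$. Its Jacobian is $\mathbf J$, so the cost $C=f-\mathbf d^T\mathbf s$ has gradient $\mathbf Y-\mathbf J^T\mathbf d$, which is (6). Since $\mathbf U\mathbf J^T=\mathbf I$, the gradient (7) vanishes exactly where $\mathbf y=\mathbf p$. Minimizers are stationary, so it remains to show that $\mathbf y(\mathbf a)=\mathbf p$ implies $R_{\mathbf p}(\mathbf b)\ge R_{\mathbf p}(\mathbf a)$ for all $\mathbf b$.

We join $\mathbf a$ to $\mathbf b$ by a curve along which $\mathbf s$ moves with constant velocity $\mathbf v=\mathbf s(\mathbf b)-\mathbf s(\mathbf a)$. The map $\mathbf r\mapsto\mathbf s(\mathbf o+\mathbf U^T\mathbf r)$ has Jacobian $\mathbf J\mathbf U^T=\mathbf I$, so

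$$\mathbf s(\mathbf o+\mathbf U^T\mathbf r)=\mathbf s(\mathbf o)+\mathbf r\qquad(\mathbf r\in\mathbb R^L).\tag{12}$$

Starting from the segment $\boldsymbol\ell(t)=\mathbf a+t(\mathbf b-\mathbf a)$, define

$$\boldsymbol\gamma(t)=\boldsymbol\ell(t)+\mathbf U^T\big[\mathbf s(\mathbf a)+t\mathbf v-\mathbf s(\boldsymbol\ell(t))\big],\qquad 0\le t\le1.\tag{13}$$

The bracket vanishes at both ends, so $\boldsymbol\gamma$ runs from $\mathbf a$ to $\mathbf b$. By (12), $\mathbf s(\boldsymbol\gamma(t))=\mathbf s(\mathbf a)+t\mathbf v$, and hence $\mathbf J\dot{\boldsymbol\gamma}=\mathbf v$. Therefore (7) gives

$$\frac{d}{dt}R_{\mathbf p}(\boldsymbol\gamma)=(\mathbf y(\boldsymbol\gamma)-\mathbf p)^T\mathbf v,\qquad
\frac{d^2}{dt^2}R_{\mathbf p}(\boldsymbol\gamma)=(\mathbf P\dot{\boldsymbol\gamma})^T\mathbf v=\dot{\boldsymbol\gamma}^T\mathbf X\dot{\boldsymbol\gamma}\ge0.\tag{14}$$

If $\mathbf y(\mathbf a)=\mathbf p$, the first derivative starts at zero and never decreases. Thus $R_{\mathbf p}(\mathbf b)\ge R_{\mathbf p}(\mathbf a)$. ■

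### C. Proof of Theorem 3

Suppose that $\mathbf y(\mathbf a)=\mathbf y(\mathbf b)=\mathbf p$, and take the curve (13). The first derivative in (14) is nondecreasing and vanishes at both ends, so $\dot{\boldsymbol\gamma}^T\mathbf X\dot{\boldsymbol\gamma}=0$ throughout. The matrix $\mathbf X$ is positive semidefinite, and it is symmetric by (8). Hence $\mathbf 0=\mathbf X\dot{\boldsymbol\gamma}=\mathbf P^T\mathbf v$, and Condition 4 forces $\mathbf v$ to be a multiple of $\mathbf 1$. For every label $\mathbf d$, it follows that

$$\frac d{dt}C(\boldsymbol\gamma,\mathbf d)=(\mathbf y(\boldsymbol\gamma)-\mathbf d)^T\mathbf v=0.$$

So $C(\mathbf a,\mathbf d)=C(\mathbf b,\mathbf d)$, and we may write $C(\mathbf o,\mathbf d)=\tilde C(\mathbf y(\mathbf o),\mathbf d)$.

By Condition 4, $\mathbf y$ has surjective derivative as a map into the hyperplane $\{\mathbf q:\mathbf 1^T\mathbf q=1\}$. The implicit function theorem gives a continuously differentiable right inverse $\boldsymbol\sigma$ near each point of $\mathcal Y$. Thus $\mathcal Y$ is open in that hyperplane, and $\tilde C(\mathbf q,\mathbf d)=C(\boldsymbol\sigma(\mathbf q),\mathbf d)$ is differentiable. The unique-minimizer property in Definition 1 follows from Theorem 2. Together with Theorem 1, this gives the stated equivalence. ■

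## References

[1] M. Avriel and I. Zang, "Generalized arcwise-connected functions and characterizations of local-global minimum properties," *J. Optim. Theory Appl.*, vol. 32, pp. 407–425, 1980.

[2] J. Cid-Sueiro, J. I. Arribas, S. Urbán-Muñoz, and A. R. Figueiras-Vidal, "Cost functions to estimate *a posteriori* probabilities in multiclass problems," *IEEE Trans. Neural Netw.*, vol. 10, no. 3, pp. 645–656, 1999.

[3] M. Blondel, A. F. T. Martins, and V. Niculae, "Learning with Fenchel–Young losses," *J. Mach. Learn. Res.*, vol. 21, 2020, arXiv:1901.02324.

[4] J. Kivinen and M. K. Warmuth, "Relative loss bounds for multidimensional regression problems," *Mach. Learn.*, vol. 45, pp. 301–329, 2001.

[5] D. McFadden, "Modelling the choice of residential location," in *Spatial Interaction Theory and Planning Models*. Amsterdam: North-Holland, 1978, pp. 75–96.

[6] I. Mora-Jiménez and J. Cid-Sueiro, "A universal learning rule that minimizes well-formed cost functions," *IEEE Trans. Neural Netw.*, vol. 16, no. 4, 2005, doi:10.1109/TNN.2005.849839.

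[7] M. D. Reid, R. C. Williamson, and P. Sun, "The convexity and design of composite multiclass losses," in *Proc. Int. Conf. Machine Learning*, 2012, arXiv:1206.4663.

[8] B. S. Wittner and J. S. Denker, "Strategies for teaching layered networks classification tasks," in *Neural Information Processing Systems*, D. Z. Anderson, Ed. Amer. Inst. Phys., 1988, pp. 850–859.
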